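# Vers and the Size of the Field: The Fundamental Limit of Linear Encoding with Equality Tags

Claude

*Autonomous unpublished manuscript*

## I. Abstract

In the Vers system of Khooshemehr and Maddah-Ali, $N$ workers linearly encode the data of $K$ owners, evaluate a polynomial of degree $d$, and attach a tag. Up to $\beta$ owners may each distribute $v$ versions of their data. The known scheme needs $v^\beta d(K-1)+1$ responses. We determine how far any fixed linear encoder over $\mathbb F_q$ can lower this number when tags are used only as equality tests.

We fix $v$ and $d$, let $\beta\to\infty$, and take $K$ subexponential and $N,q$ exponential in $\beta$. Suppose that $N=v^{\nu\beta}$ with $\nu>1$, and that $q=Nv^{\sigma\beta}$ with $0<\sigma<1$ and $1/\sigma\notin\mathbb Z$. We show that the best threshold is
$$\big(\lfloor 1/\sigma\rfloor+o(1)\big)\,v^\beta .$$
In this range no linear encoder removes the factor $v^\beta$, while the factor $d(K-1)$ drops to an explicit constant. Lagrange encoding with random evaluation points is asymptotically optimal. For the other exponents, apart from boundary cases, we either find the threshold within a factor $d+o(1)$ or show that it is polynomial in $K$. We do the same for workers that send one tag per owner.

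## II. Introduction

Lagrange coded computing [2] recovers the values of a degree-$d$ polynomial at $K$ inputs from any $d(K-1)+1$ workers. It relies on a central encoder. When the workers do the encoding, as in coded blockchain sharding [5], a dishonest source can give different inputs to different workers. This attack was described in [4].

Khooshemehr and Maddah-Ali [1] model the situation by the Vers system. Each worker reports a tag, from which the decoder learns which workers received identical inputs. These workers form at most $v^\beta$ groups, and one group of size $d(K-1)+1$ suffices for decoding. This gives the threshold $v^\beta d(K-1)+1$, which [1] states to be the fundamental limit for Lagrange encoding.

We ask what the best linear encoder achieves. The answer depends on the size $q$ of the field, which does not appear in that formula. There are two reasons to keep track of it.

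- The field is usually dictated by the target function, and its size sets the cost of each operation.
- Natural fields can be small on the relevant scale. For $v=2$, a 256-bit field has fewer than $v^\beta$ elements once $\beta>256$.

The closest earlier work besides [1] is [3]. It treats storage without computation or tags, and obtains the threshold $K+2\beta(v-1)$ for linear codes over large fields. Wang and Raviv [6] prevent the attack by a consensus protocol under cryptographic assumptions, which Vers does not have. We know of no published trade-off between field size and threshold for Vers.

Our converse builds two executions that the decoder cannot tell apart, a standard principle in Byzantine communication [9]. Each worker needs one version vector in each execution, chosen so that its two encoded inputs agree. There are $v^{2\beta}$ such pairs. The tags add exactly one constraint: the pairs in use must form a *matching*. A matching has at most $v^\beta$ pairs, and we show that in the main range almost all of them can serve $\lfloor1/\sigma\rfloor$ workers each.

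To prove this for every encoder, we need its columns to span many flats. Over the reals, such statements go back to Beck [7]. We prove a high-dimensional version over any field. Its proof uses a span-growth idea familiar from Sylvester–Gallai bounds over finite fields [8], together with the standard entropy count of walks.

Section III formulates the problem, and Section IV states the main result. Section V treats more informative tags. Section VI develops the tools, and Section VII gives the converse and achievability proofs.

## III. Problem formulation

Let $\mathbb F=\mathbb F_q$ and $\mathbb U=\mathbb F^M$. The target function $f:\mathbb U\to\mathbb F^{M'}$ is a nonconstant polynomial map of degree at most $d<q$. Let $v\ge2$ and $1\le\beta<K$. An *encoder* is a public matrix $\Gamma=(\gamma_{k,n})\in\mathbb F^{K\times N}$, fixed in advance. An *execution* of $\mathrm{Vers}(f,N,K,\beta,v,\Gamma)$ has three steps.

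1. Owner $k$ sends $X_{k,n}\in\mathbb U$ to worker $n$. An honest owner sends the same $X_k$ to all workers. Each of at most $\beta$ adversarial owners uses at most $v$ different values.
2. Worker $n$ computes $W_n=\sum_k\gamma_{k,n}X_{k,n}$.
3. Worker $n$ returns $f(W_n)$ and a tag of $(X_{1,n},\dots,X_{K,n})$.

Lagrange encoding is the choice $\gamma_{k,n}=\prod_{l\ne k}(\alpha_n-\omega_l)/(\omega_k-\omega_l)$, for distinct elements $\omega_1,\dots,\omega_K,\alpha_1,\dots,\alpha_N$ of $\mathbb F$.

**Definition 1 (view).** The view of $\mathcal T\subseteq[N]$ consists of the values $f(W_n)$, $n\in\mathcal T$, and the partition of $\mathcal T$ into groups that received identical $K$-tuples.

**Definition 2 (fundamental limit).** A set $\mathcal T$ is *fooled* if two executions give it the same view, while some owner $h$ that is honest in both has different values of $f(X_h)$. The threshold $t^*(\Gamma)$ is one more than the size of the largest fooled set. We write $t_{\rm opt}=\min_\Gamma t^*(\Gamma)$.

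Thus $t^*$ is the least $t$ for which the view of any $t$ workers determines the result of every honest owner. It equals $N+1$ if decoding can fail without stragglers.

**Remark 1.** As in the proofs of [1], the decoder uses tags only to form the partition, and it does not use $X_h$. A tag with collision probability $\epsilon$ gives the correct partition except with probability $N^2\epsilon$. Some restriction on tags is needed for any converse, since a long tag could carry the answers themselves.

**Asymptotic regime.** Put $V=v^\beta$. Unless stated otherwise, $v,d$ and real numbers $\rho,\nu>0$ are fixed, $\beta\to\infty$, and
$$K=V^{o(1)},\qquad q=V^{\rho+o(1)},\qquad N=V^{\nu+o(1)} .$$
All error terms are uniform in $f$ and $\Gamma$.

## IV. Main result

**Theorem 1.** Let $1<\nu<\rho<\nu+1$, and put $\sigma=\rho-\nu$.

1. Every encoder has $t^*\ge(\lceil1/\sigma\rceil-1-o(1))V$.
2. With probability $1-o(1)$, Lagrange encoding with uniformly random distinct points $\alpha_n$ has $t^*\le(\lfloor1/\sigma\rfloor+o(1))V$.

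In particular, $t_{\rm opt}=(\lfloor1/\sigma\rfloor+o(1))V$ when $1/\sigma\notin\mathbb Z$.

The next theorem covers the remaining exponents, apart from boundary lines. We write $t\approx_d y$ for $(1-o(1))y\le t\le(d+o(1))y$.

**Theorem 2.** The optimal threshold is as follows.

| Case | Range | Threshold |
|---|---|---|
| (a) | $\rho<2$ and $\min\{\rho,\nu\}<1$ | $t_{\rm opt}=(1-\rho/2+o(1))N$ |
| (b) | $1<\rho<\nu$ | $t_{\rm opt}\approx_d NV/q$ |
| (c) | $\max\{2,\nu+1\}<\rho<\nu+2$ | $t_{\rm opt}\approx_d NV^2/q$ |
| (d) | $\rho>\nu+2$ | $t_{\rm opt}=O(K^d)$ |

Fix $\nu>1$ and enlarge the field. The threshold is a constant fraction of $N$ until $q\approx V$, and then falls like $1/q$. It stays at order $V$ from $q\approx N$ to $q\approx NV$. It then falls like $1/q$ again, and is polynomial in $K$ beyond $q\approx NV^2$.

The lower bounds hold for every nonconstant $f$. The encoders for the upper bounds are random, and each works for all $f$ of degree at most $d$. We make no claim about efficient decoding.

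**Remark 2.** Since $d(K-1)\ge\beta\to\infty$, part 2 of Theorem 1 contradicts the converse of [1, Theorem 1] for random evaluation points. Step 2 of that converse posits a second coefficient vector consistent with the responses, but its existence is not shown. The achievability proof of [1] is unaffected. Part 1 shows that, in the range of Theorem 1, the factor $v^\beta$ is indeed necessary, and for every linear encoder.

## V. Tag functions

Remark 1 of [1] mentions a design with one tag per owner, and sets it aside because of its communication cost. In that design the view contains, for each $k$, the partition of $\mathcal T$ by the value of $X_{k,n}$. Let $t^*_{\rm own}(\Gamma)$ be the resulting threshold and $t_{\rm own}$ its minimum over $\Gamma$. These partitions determine the one in Definition 1, so $t^*_{\rm own}\le t^*$.

**Theorem 3.** For all parameters with $q\ge2v$ and $q>d$, every encoder satisfies
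$$t^*_{\rm own}>N\Big(1-\frac{1+\log_vq}{\beta+1}\Big).\tag{1}$$
In the asymptotic regime:

- if $\rho<1$, then $t_{\rm own}=(1-\rho+o(1))N$;
- if $1<\rho<\nu+1$, then $t_{\rm own}\approx_d NV/q$;
- if $\rho>\nu+1$, then $t_{\rm own}=O(K^d)$.

By (1), tolerating $\delta N$ stragglers requires $q\ge v^{\delta(\beta+1)-1}$, however many workers there are. For $\rho<1$, per-owner tags double the tolerable straggler fraction. In the range of Theorem 1 they lower the threshold by a factor of order $q/N$. The flat range in Theorem 1 is therefore the price of using a single tag.

The proof is in Appendix B. There we also extend the lower bounds of Theorem 3 to arbitrary tags whose total length is well below the min-entropy of $f(X_h)$.

## VI. Analysis of $\mathrm{Vers}(f,N,K,\beta,v,\Gamma)$

We use the Schwartz–Zippel lemma, the Chernoff–Hoeffding bounds, and the inequality
$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\qquad(Z\ge0).\tag{2}$$
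We also use König's theorem: the edges of a bipartite graph of maximum degree $\Delta$ split into $\Delta$ matchings.

### A. From matchings to attacks

For independent uniform $X,X'\in\mathbb U$, Schwartz–Zippel gives $\Pr[f(X')=f(X)]\le d/q$. We may therefore fix $u\ne0$ such that $f(X+u)\ne f(X)$ for at least a fraction $1-d/q$ of all $X$.

**Lemma 1.** For every nonzero $c\in\mathbb F^K$, fewer than $t^*_{\rm own}$ workers satisfy $\sum_kc_k\gamma_{k,n}=0$.

*Proof.* Scale $c$ so that $c_h=1$ for some $h$. Let all owners be honest, and replace each $X_k$ by $X_k+c_ku$. This preserves the view of these workers, and it changes $f(X_h)$ for a suitable $X_h$. ∎

Let $B=[\beta+1]$. Choose $h\in B$, and put $\mathcal A=B\setminus\{h\}$. A worker with $\gamma_{h,n}\neq0$ has the *point* $x=(\gamma_{k,n}/\gamma_{h,n})_{k\in\mathcal A}$. Its *weight* $w_n$ is the number of nonzero entries of $x$. A worker is *full* if $\gamma_{k,n}\ne0$ for all $k\in B$. By Lemma 1,
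$$\text{at most }(\beta+1)t^*_{\rm own}\text{ workers are not full.}\tag{3}$$

An *edge* is a pair $e=(\mathbf i,\mathbf i')$ of version vectors in $[v]^{\mathcal A}$. We regard it as an edge of a complete bipartite graph with $V$ vertices on each side. We write $\mathbf 1$ for the all-ones version vector.

**Definition 3 (hitting).** Let $a,a'\in\mathbb F^{\mathcal A\times[v]}$. The edge $(\mathbf i,\mathbf i')$ *hits* worker $n$ if
$$\sum_{k\in\mathcal A}\gamma_{k,n}(a_{k,i_k}-a'_{k,i'_k})=\gamma_{h,n}.$$
For a worker with point $x$ this reads $\ell_{x,e}=1$, where
$$\ell_{x,e}=\sum_{k\in\mathcal A}x_k(a_{k,i_k}-a'_{k,i'_k})$$
is a linear form in the entries of $a,a'$. The arrays are *proper* if each row of each array has distinct entries.

**Example 1.** Let $q=13$, $v=\beta=2$ and $h=3$. Let $a$ have rows $(0,1),(0,2)$, and let $a'$ have rows $(0,-4),(0,-8)$. Consider a worker with $\gamma_{1,n}=\gamma_{2,n}=1$. The sixteen edges give the sums $0,1,\dots,15$, so the worker is hit whatever $\gamma_{3,n}$ is. The four diagonal edges $(\mathbf i,\mathbf i)$ give only $0,5,10,15$.

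**Lemma 2.** If $a,a'$ are proper, then the workers hit by the edges of a matching form a fooled set. If the matching is the diagonal, this set is fooled even with per-owner tags.

*Proof.* Assign to each such worker one edge $(\mathbf i,\mathbf i')$ of the matching that hits it. In the first execution, owner $k\in\mathcal A$ sends it $a_{k,i_k}u$. In the second, owner $k$ sends it $a'_{k,i'_k}u$, and $X_h$ is replaced by $X_h+u$. The other honest data are unchanged, and the remaining workers receive arbitrary versions.

By Definition 3, $W_n$ is the same in both executions. By properness and the matching property, two workers receive identical tuples in either execution exactly when they were assigned the same edge. The views therefore agree. For the diagonal, the partition for owner $k\in\mathcal A$ is given by $i_k$ in both executions. ∎

**Remark 3.** These adversaries do not know the honest data. For uniform honest data, every decoder errs with probability at least $(1-d/q)/2$ against one of the two. Our lower bounds thus also hold when a small error probability is allowed.

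**Lemma 3.** Let $\mathcal N$ be a set of workers with $\gamma_{h,n}\ne0$, having $N_0$ distinct points. Let $m\ge1$ be an integer and put $\lambda=m/q$. Then
$$t^*>|\{n:\gamma_{h,n}=0\}|+\sum_{n\in\mathcal N}\psi(w_n)-\frac{N\beta v^2}{q},$$
where
$$\psi(w)=\frac{\lambda(1-v^{-2w})^2}{1+\lambda+mv^{-2w}}-\frac{2\lambda}{V}\big(1+\lambda\min\{N_0,q\}\big).$$

*Proof.* Set $a_{k,1}=a'_{k,1}=0$, and choose the other entries independently and uniformly. The arrays are improper with probability at most $\beta v^2/q$. We reserve the edge $(\mathbf 1,\mathbf 1)$, which hits every worker with $\gamma_{h,n}=0$. By Lemma 2, it suffices to extend this edge to a random matching that hits each point of weight $w$ with probability at least $\psi(w)$.

Fix such a point $x$ and put $\kappa=v^{-2w}$. Sample $m$ independent edges whose restrictions to the support of $x$ are uniform. Let $Z$ count the samples that hit $x$.

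The variables that occur in $\ell_{x,e}$ determine the restriction of $e$ to this support. So $\ell_{x,e}$ is the zero form with probability $\kappa$, and nonzero forms from different restrictions are linearly independent. Two samples have the same restriction with probability $\kappa$. Hence
$$\mathbb EZ=\lambda(1-\kappa),\qquad \mathbb EZ^2\le\lambda+m^2(q^{-2}+\kappa q^{-1}).$$
By (2), $\Pr[Z>0]$ is at least the first term of $\psi(w)$. We now give two ways to sample the edges and extract a matching.

*Common samples.* Use the same $m$ uniform edges for all points. Discard each sample that has an endpoint $\mathbf 1$ or shares an endpoint with another sample. The remaining samples form a matching. The expected number of discarded samples that hit $x$ is at most $2\lambda(1+m)/V$, and $m=\lambda q$.

*Separate samples.* Sample independently for each of the $N_0$ points. For $x$, take $\mathbf i$ uniform. Take $i'_k$ uniform and independent when $x_k\ne0$, and **set $i'_k=i_k$ when $x_k=0$**. Each endpoint is then uniform.

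We claim that if samples $e$ for $x$ and $\tilde e$ for $y$ share an endpoint and $\ell_{x,e}=\ell_{y,\tilde e}$ as forms, then $e=\tilde e$. By symmetry, let $e=(\mathbf i,\mathbf i')$ and $\tilde e=(\mathbf i,\tilde{\mathbf i}')$. Consider a coordinate $k$.

- If $x_k$ and $y_k$ are both nonzero, comparing the terms in $a'_{k,\cdot}$ gives $i'_k=\tilde i'_k$.
- If both are zero, then $i'_k=i_k=\tilde i'_k$.
- If only $x_k$ is nonzero, equality of the forms forces $i_k=i'_k=1$, and then $\tilde i'_k=i_k=1$. The case where only $y_k$ is nonzero is the same.

This proves the claim. Two different linear forms both take the value $1$ with probability at most $q^{-2}$.

Discard a sample for $x$ if it has an endpoint $\mathbf 1$, or if it shares an endpoint with a different edge that was sampled for some $y\ne x$ and hits $y$. By the claim, the expected number of discarded samples for $x$ that hit $x$ is at most
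$$\frac{2m}{Vq}+\frac{2m^2N_0}{Vq^2}=\frac{2\lambda}V(1+\lambda N_0).$$
For each point keep one surviving sample that hits it, if there is one. Any two kept edges are equal or disjoint.

The better of the two methods gives $\psi(w)$. ∎

The next lemma will allow one edge to serve several workers. It is proved in Appendix A.

**Lemma 4.** Fix $j\ge1$. Let $\mathcal X\subseteq\mathbb F^\beta$ have $N_0$ points, where $\beta,N_0\to\infty$. Suppose that every affine hyperplane contains at most $\tau N_0$ of them, where $\beta^j\tau\to0$. Then there is a family $\mathcal J\subseteq\mathcal X^j$ of size $N_0^{j-o(1)}$ such that:

1. each tuple, written as a $j\times\beta$ matrix, has all its $j\times j$ minors nonzero;
2. different tuples have different affine spans.

### B. From attacks to matchings

We now describe all attacks in a way that does not depend on $f$ or on the dimension of $\mathbb U$.

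Let $\mathcal A_1\subseteq[K]$ have size $\beta$. An *$\mathcal A_1$-polynomial* is a polynomial $P$ over $\mathbb F$ of degree at most $d$ in the variables $\zeta_k$ for $k\notin\mathcal A_1$ and $\zeta_{k,i}$ for $k\in\mathcal A_1$, $i\in[v]$. For $\mathbf i\in[v]^{\mathcal A_1}$ and $\gamma\in\mathbb F^K$, let $P_{\mathbf i}(\gamma)$ be its value at $\zeta_k=\gamma_k$ and $\zeta_{k,i_k}=\gamma_k$, with all other variables zero. Let $\delta_h$ be the $h$-th unit vector. If $h\notin\mathcal A_1$, then $P_{\mathbf i}(\delta_h)$ does not depend on $\mathbf i$.

**Definition 4 (contest).** A contest consists of an owner $h$, two $\beta$-sets $\mathcal A_1,\mathcal A_2$ that avoid $h$, an $\mathcal A_1$-polynomial $P$ and an $\mathcal A_2$-polynomial $P'$, such that $P_{\mathbf i}(\delta_h)\ne P'_{\mathbf i'}(\delta_h)$. An edge $e=(\mathbf i,\mathbf i')\in[v]^{\mathcal A_1}\times[v]^{\mathcal A_2}$ *covers* worker $n$ if $R_e=P_{\mathbf i}-P'_{\mathbf i'}$ vanishes at the $n$-th column of $\Gamma$.

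Each $R_e$ has degree at most $d$ and is nonzero at $\delta_h$. There are at most $\exp(\Lambda)$ contests, where
$$\Lambda=(2\beta+1)\ln K+2\binom{K+\beta(v-1)+d}{d}\ln q=O(K^d\ln V)=V^{o(1)}.$$

**Lemma 5.** Every fooled set is covered by a matching in some contest. If it is fooled with per-owner tags, we can take $\mathcal A_1=\mathcal A_2$ and the diagonal matching.

*Proof.* Take the two executions and the owner $h$. Enlarge the two adversarial sets to size $\beta$, avoiding $h$. Number the versions of each adversarial owner, and give workers that received the same value the same number.

Choose a coordinate $g$ of $f$ that separates the two values of $X_h$. For the first execution put
$$P=g\Big(\sum_{k\notin\mathcal A_1}\zeta_kX_k+\sum_{k\in\mathcal A_1}\sum_i\zeta_{k,i}X_k^{(i)}\Big),$$
where $X_k^{(i)}$ is version $i$ of owner $k$ and unused versions are arbitrary. Define $P'$ from the second execution in the same way. Each fooled worker is covered by its pair of version vectors. Since the two partitions agree, these pairs form a matching.

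With per-owner tags, the same owners are nonconstant on $\mathcal T$ in both executions. There are at most $\beta$ of them, and $h$ is not among them. Enlarge this set to a common $\mathcal A_1=\mathcal A_2$ that avoids $h$. Treat every other owner as sending its one value on $\mathcal T$. Number the blocks of each partition identically in the two executions. ∎

**Lemma 6.** Fix a list of at most $\exp(\Lambda')$ items, where $\Lambda'\ge1$. Each item is a contest together with a set of at most $E$ edges. Let $\Gamma$ be uniformly random. With probability $1-o(1)$, each item covers at most

- $(1+1/\beta)\,dNE/q$ workers, if $NE/q\ge\beta^3\Lambda'$;
- $O(1+\Lambda'/\ln V)$ workers, if $NE/q\le V^{-\Omega(1)}$.

*Proof.* An item covers the workers independently, each with probability at most $dE/q$. In the first case, the Chernoff bound gives failure probability at most $\exp(-dNE/(3\beta^2q))$ for one item. In the second, an item covers at least $t$ workers with probability at most $(dNE/q)^t$. A union bound finishes both cases. ∎

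## VII. Fundamental Limit of $\mathrm{Vers}(f,N,K,\beta,v,\Gamma)$

### A. Converse proof

**Theorem 1, part 1.** Put $j=\lceil1/\sigma\rceil-1\ge1$, so that $j\sigma<1$. We may assume $t^*\le jV$. Fix any $h\in B$. By (3), all but $o(N)$ workers are full. Let $\mathcal X$ be the set of their points, and put $N_0=|\mathcal X|$.

**Step 1: there are many distinct points.** Apply Lemma 3 to the full workers with
$$m=\big\lfloor\min\{q,\ V^2,\ qV/(20N_0)\}\big\rfloor .$$
Here $m\to\infty$ because $q>N$. Also $\psi(\beta)\ge\lambda(1/3-1/10-o(1))$ and $N\beta v^2/q=o(1)$. So $t^*\le jV$ forces $\lambda=O(V/N)$.

Both $1$ and $V^2/q$ exceed $V/N$ by an unbounded factor, since $\nu>1$ and $\sigma<1$. The minimum defining $m$ is therefore its third term, and $N_0=\Omega(N)$.

By Lemma 1, an affine hyperplane contains fewer than $t^*$ points of $\mathcal X$. This is a fraction at most $V^{1-\nu+o(1)}$. Lemma 4 now gives a family $\mathcal J$ with $|\mathcal J|=N^{j-o(1)}$.

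**Step 2: one edge.** Choose all entries of $a,a'$ independently and uniformly. An edge hits a tuple $J\in\mathcal J$ if it hits all its points. This happens with probability $q^{-j}$. Put
$$p_0=|\mathcal J|q^{-j}=V^{-j\sigma+o(1)}.$$

Let $y\in\mathcal X$ lie outside the affine span of $J$. An edge hits both $J$ and $y$ with probability at most $q^{-j-1}$, because the $j+1$ equations are either independent or inconsistent. Every other member of $\mathcal J$ contains such a point $y$. So an edge hits $J$ and no other member with probability at least $(1-N/q)q^{-j}$. Consequently
$$(1-o(1))p_0\le\Pr[e\text{ hits some member of }\mathcal J]\le p_0 .\tag{4}$$

**Step 3: two edges.** Call two edges *far* if their left endpoints, or their right endpoints, differ in at least $j$ coordinates. At most $L=(\beta v)^{2j}$ edges are not far from a given edge.

Let $e,\tilde e$ be far, and let $J,\tilde J\in\mathcal J$. We claim that the $2j$ forms $\ell_{x,e}$ for $x\in J$ and $\ell_{y,\tilde e}$ for $y\in\tilde J$ are linearly independent. Suppose the left endpoints $\mathbf i,\tilde{\mathbf i}$ differ on a $j$-set $C$; the other case is symmetric. The variables $a_{k,i_k}$, $k\in C$, occur only in the first $j$ forms, and their coefficient matrix there is nonsingular by Lemma 4. The variables $a_{k,\tilde i_k}$, $k\in C$, play the same role for the last $j$ forms. This proves the claim, and so
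$$\Pr[e\text{ hits }J\text{ and }\tilde e\text{ hits }\tilde J]=q^{-2j}.\tag{5}$$

**Step 4: a nearly regular graph.** Fix $0<\eta<\min\{1-j\sigma,\nu-1\}$. Put $\mu=V^\eta$ and $\theta=\mu/(Vp_0)$. Then $\theta\le V^{-\Omega(1)}$, so $L\theta\to0$. Retain each edge independently with probability $\theta$. Let $G$ consist of the retained edges that hit some member of $\mathcal J$.

By (4), the degree of a vertex has mean $(1-o(1))\mu$. By (5), two far edges both lie in $G$ with probability at most $\theta^2p_0^2$. The second moment of the degree is therefore at most $\mu^2+L\mu$. Since $L=o(\mu)$, its variance is $o(\mu^2)$. Hence we can reduce the maximum degree to $\lceil\mu\rceil$ by deleting $o(V\mu)$ edges in expectation.

**Step 5: different edges serve different workers.** Also delete each $e\in G$ for which there are another edge $\tilde e\in G$ and tuples $J,\tilde J\in\mathcal J$ with a common point, such that $e$ hits $J$ and $\tilde e$ hits $\tilde J$.

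Edges $\tilde e$ that are not far from $e$ cause at most $V^2\theta p_0\cdot L\theta=o(V\mu)$ deletions in expectation. A tuple shares a point with at most $j^2N^{j-1}$ tuples. By (5), far edges therefore cause at most
$$V^4\theta^2\,|\mathcal J|\,j^2N^{j-1}q^{-2j}=(V\mu)^2\,\frac{j^2N^{j-1}}{|\mathcal J|}=V\mu\cdot V^{1+\eta-\nu+o(1)}=o(V\mu)$$
deletions in expectation.

**Step 6: the attack.** The remaining graph has $(1-o(1))V\mu$ edges in expectation, and maximum degree at most $\lceil\mu\rceil$. By König's theorem, its largest matching has expected size $(1-o(1))V$.

A matching has at most $V$ edges, and the arrays are proper with probability $1-o(1)$. So some outcome has proper arrays and a matching of size $(1-o(1))V$. By Step 5, its edges hit pairwise disjoint sets of $j$ points. Lemma 2 gives a fooled set of $(j-o(1))V$ workers. ∎

**Theorem 2(a).** Fix a small $\epsilon>0$, and put $w_0=(\rho/2+\epsilon)\beta$. Call a worker *light for $h$* if $\gamma_{h,n}\ne0$ and $w_n<w_0$. Each worker is light for at most $w_0+1$ choices of $h\in B$. So for some $h$, at most $(\rho/2+\epsilon+o(1))N$ workers are light.

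Apply Lemma 3 with $m=\beta q$ to the workers that have $\gamma_{h,n}\ne0$ and are not light. For these workers $qv^{-2w_n}\to0$. Also $\beta^2\min\{N,q\}/V\to0$. Hence $\psi(w_n)=1-o(1)$, and $t^*\ge(1-\rho/2-\epsilon-o(1))N$. Let $\epsilon\to0$. ∎

**Theorem 2(b).** The lower bound follows from Theorem 3, since $t^*\ge t^*_{\rm own}$. ∎

**Theorem 2(c).** We may assume $t^*\le NV^2/q$. Since $\rho>2$, (3) shows that all but $o(N)$ workers are full. Apply Lemma 3 to them with $m=\beta V^2$, so that $\lambda=\beta V^2/q\to0$.

The first term of $\psi(\beta)$ is $(1-o(1))V^2/q$. The second is at most
$$\frac{V^2}q\cdot2\beta\Big(\frac1V+\frac{\beta NV}q\Big)=o(V^2/q),$$
because $\rho>\nu+1$. Hence $t^*\ge(1-o(1))NV^2/q$. ∎

### B. Achievability proof

**Theorem 1, part 2.** Put $j=\lfloor1/\sigma\rfloor$, so that $1/(j+1)<\sigma$. Fix the $\omega_k$, and draw the $\alpha_n$ without replacement from the rest of $\mathbb F$.

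In any contest, substituting the Lagrange coefficients into $R_e$ gives a polynomial in $\alpha$ of degree at most $d(K-1)$. It is nonzero at $\omega_h$. So any $T$ given workers are covered by given edges with probability at most $\pi^T$, where
$$\pi=\frac{d(K-1)}{q-K-N},\qquad N\pi=V^{-\sigma+o(1)}.$$

Suppose that a fooled set has more than $jV+V/\beta$ workers. By Lemma 5, we can assign each of them to a covering edge of a matching. Edges with at most $j$ assigned workers account for at most $jV$ workers. So, for some $T>V/\beta$, there are $m$ edges that cover $T$ workers, where
$$1\le m\le\bar m:=\min\{V,\ T/(j+1)\}.$$

For given $m$ and $T$, this has probability at most
$$\exp(\Lambda)\binom{V^2}{m}\binom NT m^T\pi^T\le\exp(\Lambda)\Big(\frac{3V^2}{m}\Big)^m(3N\pi)^T .$$
The function $(3V^2/m)^m$ increases for $m\le V^2$, and $\bar m\ge V/(\beta(j+1))$. The last expression is therefore at most
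$$\exp(\Lambda)\Big[\big(3\beta(j+1)V\big)^{1/(j+1)}\,3N\pi\Big]^T .$$
The bracket equals $V^{1/(j+1)-\sigma+o(1)}$, which is below $1/2$ for large $\beta$. Summing over $m$ and $T$ gives at most $2V\exp(\Lambda)2^{-V/\beta}=o(1)$. Hence $t^*\le jV+V/\beta+1$ with probability $1-o(1)$. ∎

**Theorem 2(a).** Fix $0<p<p'<\rho/2$. For each worker independently, form a set $S\subseteq[K]$ by including each owner with probability $p$. Choose the worker's coefficients uniformly on $S$, and set the others to zero.

Fix a contest. With probability $p-o(1)$, the set $S$ contains $h$ and meets each of $\mathcal A_1,\mathcal A_2$ in at most $p'\beta$ owners. In that event the polynomials $R_e$ have at most $V^{2p'}$ distinct restrictions to $\mathbb F^S$. Each restriction is nonzero at $\delta_h$. So some edge covers the worker with conditional probability at most $dV^{2p'}/q=o(1)$.

Each worker is thus uncovered with probability at least $p-o(1)$. Since $N/\beta^2$ is much larger than $\Lambda$, Hoeffding's inequality with deviation $N/\beta$ and a union bound show that, with probability $1-o(1)$, every contest leaves at least $(p-o(1))N$ workers uncovered. By Lemma 5, $t^*\le(1-p+o(1))N$. Let $p\to\rho/2$. ∎

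**Theorem 2(b).** There are at most $(V+1)^V$ matchings in a contest. Apply Lemmas 5 and 6 with $E=V$ and $\Lambda'=\Lambda+V\ln(V+1)$. The first case of Lemma 6 applies, because $NV/q=V^{1+\nu-\rho+o(1)}$ and $\nu>\rho$. ∎

**Theorem 2(c), (d).** Apply Lemmas 5 and 6 with all $E=V^2$ edges and $\Lambda'=\Lambda$. If $\rho<\nu+2$, the first case gives $(d+o(1))NV^2/q$. If $\rho>\nu+2$, the second gives $O(\Lambda/\ln V)=O(K^d)$. ∎

## Appendix A: Proof of Lemma 4

Replace each $x\in\mathcal X$ by $(1,x)\in\mathbb F^{1+\beta}$. No two of these vectors are proportional, and a proper linear subspace contains at most $\tau N_0$ of them. Two tuples have the same affine span exactly when these vectors have the same linear span.

**Step 1.** Draw $x_1,\dots,x_j$ independently and uniformly from $\mathcal X$. Fix $j$ of the original $\beta$ coordinates. On these coordinates, each $x_i$ lies in the span of its predecessors with probability at most $\tau$. So property 1 holds with probability at least $1-j\beta^j\tau=1-o(1)$.

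**Step 2.** For a subspace $P$ and a vector $x\in\mathcal X\setminus P$, define
$$\Phi_P(x)=\mathcal X\cap\big((P+\langle x\rangle)\setminus P\big),\qquad\phi(P,x)=\ln|\Phi_P(x)| .$$
Put $\phi(P,x)=0$ if $x\in P$. We show that $\mathbb E\phi(P,x)=o(\ln N_0)$ when $x$ is uniform and $P$ is spanned by $j-1$ further independent uniform points.

Let $r=\lfloor\beta/j\rfloor$, and draw $r$ independent copies $P_1,\dots,P_r$ of $P$. Suppose that their sum $Q$ is direct. For each $s$, the sets $\Phi_{P_s}(x)$ with $x\notin Q$ partition $\mathcal X\setminus Q$.

Take $y_0$ uniform in $\mathcal X\setminus Q$, and successively take $y_s$ uniform in $\Phi_{P_s}(y_{s-1})$. Every $y_s$ is then uniform in $\mathcal X\setminus Q$. We can write
$$y_s=c_s(y_0+p_1+\dots+p_s),\qquad c_s\ne0,\quad p_i\in P_i .$$
The sum $\langle y_0\rangle+P_1+\dots+P_r$ is direct, so $y_0$ and $y_r$ determine every $p_i$. They therefore determine the whole walk, since no two points are proportional. Writing $H$ for entropy in nats, we get
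$$\sum_{s=1}^r\mathbb E\,\phi(P_s,y_0)=H(y_1,\dots,y_r\mid y_0)=H(y_r\mid y_0)\le\ln N_0 .$$

The probability that the sum is not direct, or that a uniform $x$ lies in $Q$, is at most $(r(j-1)+1)\tau\le\beta\tau$. Since $\phi\le\ln N_0$ always,
$$\mathbb E\,\phi(P,x)\le(1/r+\beta\tau)\ln N_0=o(\ln N_0).$$

**Step 3.** Let $P^{(i)}$ be the span of the $x_l$ with $l\ne i$. If the tuple is linearly independent, every point of $\mathcal X$ in its span lies in some $\Phi_{P^{(i)}}(x_i)$. The span then contains at most $j\exp\big(\sum_i\phi(P^{(i)},x_i)\big)$ points.

By Step 2 and Markov's inequality, this bound is $N_0^{o(1)}$ with probability at least $3/4$. Together with Step 1, at least half of all tuples have property 1 and a span with $N_0^{o(1)}$ points. Each such span arises from $N_0^{o(1)}$ tuples. Keeping one tuple for each span gives $\mathcal J$. ∎

## Appendix B: Proof of Theorem 3

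**Converse.** Choose $c\in\mathbb F^{\mathcal A\times[v]}$ with $c_{k,1}=0$ and the other entries independent and uniform. Since $q\ge2v$, we can choose $a'$ entry by entry so that $a'$ and $a=a'+c$ are proper: each entry must avoid at most $2(v-1)$ values. We use the diagonal matching in Lemma 2.

The edge $(\mathbf 1,\mathbf 1)$ hits every worker with $\gamma_{h,n}=0$. A point $x$ of weight $w$ gives $v^w-1$ nonzero forms $\sum_kx_kc_{k,i_k}$. They involve different sets of variables, so they are pairwise independent. By (2), the point is hit with probability at least
$$\frac{v^w-1}{q+v^w-1}.\tag{6}$$
In particular, it is missed with probability at most $\min\{1,qv^{-w}\}$.

Now choose $h\in B$ uniformly. A worker with $s$ nonzero coefficients in $B$ is missed with probability at most
$$\frac s{\beta+1}\min\{1,qv^{1-s}\}\le\frac{1+\log_vq}{\beta+1}.$$
The inequality is clear for $s\le1+\log_vq$. Beyond that point $s>2$, and $sv^{-s}$ is decreasing. Averaging proves (1), which also gives the lower bound for $\rho<1$.

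For $1<\rho<\nu+1$, we may assume $t^*_{\rm own}\le NV/q$. By (3), all but $o(N)$ workers are full. By (6), each of them is hit with probability at least $(1-o(1))V/q$. Hence $t^*_{\rm own}\ge(1-o(1))NV/q$.

**Achievability.** By Lemma 5, only diagonal edges matter. For $\rho>1$, apply Lemma 6 with $E=V$ and $\Lambda'=\Lambda$. Its first case covers $\rho<\nu+1$, and its second covers $\rho>\nu+1$. For $\rho<1$, repeat the sparse construction of Section VII-B with $p<p'<\rho$. There are now at most $V^{p'}$ restrictions, and the same argument gives $t^*_{\rm own}\le(1-p+o(1))N$. Let $p\to\rho$. ∎

**Remark 4 (arbitrary tags).** Fix $h$, $c$, the set $\mathcal T$ of hit workers, and their version vectors from the converse above. Let the honest data be independent and uniform. Let the adversaries use independent uniform versions $Z_{k,i}\in\mathbb U$.

For every $z\in\mathbb U$, the substitution $X_h\mapsto X_h+z$, $Z_{k,i}\mapsto Z_{k,i}-c_{k,i}z$ preserves the distribution of the data and fixes every $W_n$ with $n\in\mathcal T$. So these $W_n$ are jointly independent of $X_h$. With arbitrary tags of total length $b$ bits, a decoder therefore recovers $f(X_h)$ from $\mathcal T$ with probability at most $2^b\max_y\Pr[f(X_h)=y]$.

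This extension concerns Theorem 3, and hence Theorem 2(b). The lower bounds of Theorem 1 and Theorem 2(a), (c) are proved only for tags used as equality tests.
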